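# A Finite-Sample Bound for Local Gaussian Estimation of Mutual Information, Valid for Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Ver Steeg and Galstyan proposed local Gaussian approximation for estimating the mutual information (MI) of strongly dependent variables, with asymptotic unbiasedness as its guarantee. We show that their estimator can fail to have a finite mean, and we replace it by one that integrates the local Gaussian fits over all windows. For this estimator we prove a finite-sample error bound that requires only finite entropy. Its leading term is the average distance of the windowed density from the Gaussian family, and its constant does not depend on the density. The bound yields $L^1$ consistency without smoothness. It yields asymptotic efficiency on unbounded supports with half the smoothness required by the published nearest-neighbor theory. It also yields guarantees that remain useful as the MI tends to infinity.

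## 1 Introduction

Mutual information measures dependence of any functional form on a common scale, which makes it a natural tool for ranking the relationships in a data set. In practice it must be estimated from samples of an unknown density. The usual estimators (Kozachenko and Leonenko, 1987; Kraskov et al., 2004) treat the density as constant near each sample point. This is a poor approximation when the variables are strongly dependent (Gao et al., 2015a).

Gao et al. (2015b) therefore fitted a Gaussian near each point. Their main theorems assert that the resulting entropy and MI estimators are asymptotically unbiased. They left open the convergence rate, the limiting variance and the local choice of bandwidth. Gao, Oh and Viswanath (2016) later treated nearest-neighbor bandwidths for twice differentiable densities. Their proof assumes an exchange of limits and gives no rate for the bias.

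The unbiasedness theorems of Gao et al. (2015b) turn out to be false as stated, so we modify the estimator. Our main result, Theorem 1, bounds its error at a finite sample size by the local non-Gaussianity of the density and the frequency of nearly empty windows. It assumes nothing about smoothness, boundedness or local covariances. With a data-driven local bandwidth, it has three consequences.

- **Consistency.** The estimator is asymptotically unbiased and $L^1$-consistent under a tail condition strictly weaker than the one that is necessary for the Kozachenko–Leonenko estimator (Devroye and Györfi, 2021).
- **Efficiency.** On the smoothness classes of Berrett, Samworth and Yuan (2019) in dimension $d$, it is efficient for $d/4<\beta\le3$. Their theorem requires $\beta>d/2$.
- **Strong dependence.** For piecewise affine relationships with Gaussian noise, a sample size polynomial in the MI suffices. The estimator of Kraskov et al. needs an exponential one.

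Section 2 defines the problem, and Section 3 describes the limitations of existing estimators. Section 4 constructs the local fits. Section 5 states the estimators and theorems, which are proved in Section 6. We close with implementation details, related work and open problems.

## 2 Formal Problem Definition

**Definition 1.** If $X\in\mathbb R^d$ has density $f$, its entropy is $H(X)=-\mathbb E\log f(X)$. For $Y\in\mathbb R^b$, the mutual information is $I=H(X)+H(Y)-H(X,Y)$.

We assume throughout that $\mathbb E|\log f(X)|<\infty$ for each density whose entropy is estimated. Given $N$ i.i.d. observations, our benchmarks are the oracles that know the densities:
$$H_N^*=-\frac1N\sum_i\log f(X_i),\qquad I_N^*=\frac1N\sum_i\log\frac{f_{XY}(X_i,Y_i)}{f_X(X_i)f_Y(Y_i)}.$$
We call $\hat I$ *efficient* if $\sqrt N\,\mathbb E|\hat I-I_N^*|\to0$, and likewise for $\hat H$. For a fixed distribution this implies
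$$\sqrt N(\hat I-I)\Rightarrow\mathcal N\Big(0,\ \operatorname{Var}\log\frac{f_{XY}(X,Y)}{f_X(X)f_Y(Y)}\Big)$$
whenever the variance is finite.

The following class is used only for rates. Fix $\alpha,L>0$ and $0<\beta\le3$. Fix also a nonincreasing function $a:(0,\infty)\to[1,\infty)$ with $a(t)=t^{-o(1)}$ as $t\to0$.

**Definition 2.** A density $f$ on $\mathbb R^d$ belongs to $\mathcal S_d$ if $f\le L$, $\mathbb E|X|^\alpha\le L$, and the following holds. Whenever $f(x)>0$, there is a polynomial $P_x$ of degree at most two, measurable in $x$, with $P_x(0)=0$ and coefficients bounded by $a(f(x))$, such that
$$|\log f(x+u)-\log f(x)-P_x(u)|\le a(f(x))|u|^\beta\qquad\text{for }|u|\le 1/a(f(x)).$$

By Taylor's theorem, every class of Berrett et al. (2019) with $\beta\le3$ is contained in such a class with the same $\alpha$ and $\beta$. Gaussian and multivariate $t$ densities are examples.

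We write $\phi$ for the standard Gaussian density and $\mathbf I$ for the identity matrix.

## 3 Limitations of Existing MI Estimators

The estimator of Kraskov et al. (KSG) never exceeds $\log N+O(1)$, so it needs at least of order $e^I$ samples (Gao et al., 2015a). The estimator of Gao et al. (2015b) has no such ceiling. At each sample point $x_i$ it maximizes
$$\frac1N\sum_jK(x_j-x_i)\log\gamma(x_j)-\int K(x-x_i)\gamma(x)\,dx$$
over Gaussian densities $\gamma$. It sets $\hat f(x_i)=\gamma(x_i)$ and averages $-\log\hat f(x_i)$. However, a single isolated point can dominate this average.

**Proposition 1.** *Let $X$ be standard Cauchy and $Y$ an independent uniform variable on $[0,1]$. Let $K$ be the Gaussian product kernel, with bandwidth $h_1$ for $X$ and $h_2$ for $Y$. For all $N\ge4$ and $h_1,h_2>0$, the estimators of Gao et al. (2015b) satisfy $\mathbb E[\hat H(X)_-]=\mathbb E[\hat I_+]=\infty$.*

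*Proof.* Let $\hat\gamma_i$ be the Gaussian with the kernel-weighted sample mean and covariance $V_i$ at $x_i$. Put $k_i=N^{-1}\sum_jK(x_j-x_i)\ge K(0)/N$. The first term of the objective equals $-k_i\{H(\hat\gamma_i)+\mathrm{KL}(\hat\gamma_i\|\gamma)\}$, and the integral lies in $[0,K(0)]$. Any maximizer therefore has $\mathrm{KL}(\hat\gamma_i\|\gamma)\le N$.

In coordinates where $\hat\gamma_i$ is standard, this confines $\gamma$ to a compact set of nondegenerate Gaussians. In these coordinates $|x_i|^2\le Nd$, since $x_i$ carries normalized weight at least $1/N$. Hence, for fixed $N$,
$$\log\hat f(x_i)=-\tfrac12\log\det V_i+O(1).$$

With positive probability, observations $2,\dots,N$ lie in $[0,1]^2$ and have sample covariance at least $c\mathbf I$, for some $c>0$. On this event let $X_1=R$ be large. For $i\ge2$ the eigenvalues of $V_i$ stay bounded away from zero and infinity. At $x_1$, every other point has weight $\exp\{-R^2/(2h_1^2)+O(R)\}$. Each eigenvalue of $V_1$ then has this same form, both in the joint fit and in the fit for $X$. The fit for $Y$ contributes $O(1)$. Thus
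$$\hat H(X)=-\frac{R^2}{4Nh_1^2}+O(R),\qquad \hat I=\frac{R^2}{4Nh_1^2}+O(R).$$
The claim follows because $\mathbb E(X_1)_+^2=\infty$. ∎

## 4 Local Gaussian Density Estimation

**Definition 3.** A *window* is a function $w(x)=\exp\{-\frac12(x-c)^\top\Gamma^{-1}(x-c)\}$ with $\Gamma\succ0$. A *window system* is a measure $\mu$ on windows such that $\int w(x)\,\mu(dw)=1$ for every $x$.

Given $X=x$, draw a random window $W$ from $w(x)\mu(dw)$. Put $p_w=\int wf$. Then $W$ has law $p_w\mu(dw)$, and given $W=w$ the variable $X$ has density $g_w=wf/p_w$. Let $\gamma_w$ be the Gaussian with the mean and covariance of $g_w$. The *local non-Gaussianity* of $f$ is
$$\Delta=\mathbb E D_W,\qquad D_w=\mathrm{KL}(g_w\|\gamma_w).$$
It vanishes for every Gaussian $f$, however strongly correlated.

Let $\mathcal Q$ be the set of exponentials of polynomials of degree at most two. Let $\delta(u,v)=u\log(u/v)-u+v\ge0$.

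**Lemma 1.** *We have $p_wD_w=\min_{q\in\mathcal Q}\int w\,\delta(f,q)$, and the minimum is attained at $q_w=p_w\gamma_w/w$.*

*Proof.* The integral is infinite unless $wq=v\gamma$ for a number $v>0$ and a Gaussian density $\gamma$. In that case it equals $\delta(p_w,v)+p_wD_w+p_w\mathrm{KL}(\gamma_w\|\gamma)$. ∎

For a sample of size $M$, put $S_w=\sum_iw(X_i)$. Let $\hat\gamma_w$ be the Gaussian with the $w$-weighted sample mean and covariance. The same substitution shows that the local likelihood $M^{-1}\sum_iw(X_i)\log q(X_i)-\int wq$ of Hjort and Jones (1996) and Loader (1996) is maximized over $\mathcal Q$ by
$$\hat q_w=\frac{S_w}{M}\,\frac{\hat\gamma_w}{w}.$$
This is the closed form given by Gao, Oh and Viswanath (2016).

Fix an integer $r\ge2$. We use two window systems.

**Fixed windows.** Fix $\Gamma$, and let the center $c$ range over Lebesgue measure divided by $\det(2\pi\Gamma)^{1/2}$. Then $W$ is centered at $X+\Gamma^{1/2}Z$, where $Z$ is an independent standard Gaussian.

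**Adaptive windows.** Take a separate pilot sample $X_1',\dots,X_n'$ of size $n=\lceil N^{1-1/r}\rceil$. Since $n=o(N)$, setting it aside changes no rate or limit law. Given $x$ and an independent standard Brownian motion $B$, put
$$c_t=x+B_t/t,\qquad w_t(u)=e^{-t|u-c_t|^2/2}.$$
Shrink the window until its pilot weight falls to $\log^2N$. That is, with $J=\lceil\log_2N\rceil$, set
$$\tau=\inf\Big\{t\ge1:\sum_{i\le n}w_t(X_i')\le\log^2N\Big\}\wedge4^J,\qquad W=w_\tau .$$
Lemma 3 below shows that, given the pilot, this defines a window system. The process is the stochastic localization of Eldan (2013), in the form used by El Alaoui and Montanari (2022).

## 5 Estimators for Entropy and Mutual Information

For a block of $M$ observations define
$$\tilde H_M=-\int\mathbb 1\{S_w\ge d+1\}\,\frac1M\sum_{i=1}^Mw(X_i)\log\hat q_w(X_i)\ \mu(dw).\tag{1}$$
Each fit is thus evaluated on all the points in its window, and nearly empty windows are omitted.

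Let $N\ge2r(d+1)$ be a multiple of $r!$, discarding fewer than $r!$ observations if necessary. For $j\le r$, split the sample into $j$ equal blocks, and let $\bar H_j$ be the average of (1) over these blocks, always with the same $\mu$. Our estimators are the generalized jackknife
$$\hat H=\sum_{j=1}^r(-1)^{j-1}\binom rj\bar H_j$$
and $\hat I=\hat H(X)+\hat H(Y)-\hat H(X,Y)$.

**Theorem 1 (Finite-sample bound).** *There is a constant $C$, depending only on $d$ and $r$, such that for every density $f$ and every window system,*
$$\mathbb E|\hat H-H_N^*|\le C\left\{\Delta+\mathbb E\frac{1+|\log f(X)|}{(1+Np_W)^r}+\Big(\frac1N\,\mathbb E\frac1{1+Np_W}\Big)^{1/2}\right\}.$$
*Consequently $\mathbb E|\hat I-I_N^*|$ is at most the sum of the bounds for $X$, $Y$ and $(X,Y)$.*

The statement is vacuous if $\Delta=\infty$. Otherwise the proof shows that (1) converges absolutely almost surely. The linear dependence on $\Delta$ cannot be improved by any method.

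**Proposition 2.** *Let $0<\eta\le1/4$. For every sample size and every entropy estimator, there is a density that has $\Delta\le\eta$ for all window systems and on which the mean absolute error is at least $\eta/5$.*

Write $H(\lfloor X\rfloor)$ for the discrete entropy of the coordinatewise integer part of $X$.

**Theorem 2 (Consistency).** *Use adaptive windows, or fixed windows with $\Gamma\to0$ and $N\sqrt{\det\Gamma}\to\infty$. If $H(\lfloor X\rfloor)<\infty$, then $\mathbb E|\hat H-H(X)|\to0$. If also $H(\lfloor Y\rfloor)<\infty$, then $\mathbb E|\hat I-I|\to0$.*

The tail condition is strictly weaker than $\mathbb E\log(1+|X|)<\infty$. It holds in Proposition 1. It also holds in the example of Devroye and Györfi (2021, Theorem 3), where the Kozachenko–Leonenko estimator diverges.

The next two theorems use adaptive windows. Their constants $C$ and $N_0$ depend only on $d,b,r,\alpha,\beta,L$ and $a$. Put
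$$\rho_d=\min\Big\{\frac{\alpha}{\alpha+d},\frac{2\beta}d\Big\}.$$

**Theorem 3 (Rate and efficiency).** *For $f\in\mathcal S_d$ and $N\ge N_0$,*
$$\mathbb E|\hat H-H_N^*|\le C\big(N^{2/r-\rho_d}+N^{-1/2-1/(2r)}\big).$$
*In particular, $\hat H$ is efficient uniformly over $\mathcal S_d$ if $\alpha>d$, $\beta>d/4$ and $r>2/(\rho_d-\frac12)$. The same statements hold for $\hat I$, with $d+b$ in place of $d$, if $f_X\in\mathcal S_d$, $f_Y\in\mathcal S_b$ and $f_{XY}\in\mathcal S_{d+b}$.*

**Theorem 4 (Strong dependence).** *Let $Y=m(X)+\theta Z$, where $Z$ is standard Gaussian and independent of $X$, and $0<\theta\le1$. Assume that $m$ is $L$-Lipschitz, $|m(0)|\le L$, $f_X\in\mathcal S_d$ and $f_Y\in\mathcal S_b$. Let $\rho=\rho_{d+b}$ and $N\ge N_0$.*

*(i) Suppose the derivative of $m$ is $\kappa$-Lipschitz with $\kappa\le L$, and that $\beta\le2$ or $\kappa=0$. Put $\sigma=\min\{1,\sqrt{\theta/\kappa}\}$. Then*
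$$\mathbb E|\hat I-I_N^*|\le C\log(e/\theta)\,N^{2/r}(N\sigma^d)^{-\rho}+CN^{-1/2-1/(2r)}.$$

*(ii) Suppose $m$ is affine on each component of the complement of a closed set $\mathcal K$, and $\mathbb P(\operatorname{dist}(X,\mathcal K)\le t)\le Lt$ for all $t>0$. Then*
$$\mathbb E|\hat I-I_N^*|\le C\log^2(e/\theta)\,N^{2/r-\rho/(1+2\beta)}+CN^{-1/2-1/(2r)}.$$

Here $I=b\log(1/\theta)+O(1)$ and $\operatorname{Var}I_N^*\le C/N$, uniformly in $\theta$. The estimator is given neither $m$ nor $\theta$, and does not use the form of the model. For $r$ large enough, and as $N\to\infty$, we obtain the following.

- For affine $m$ and $\rho>1/2$, the estimator is efficient even when $I$ grows like a small power of $N$.
- For piecewise affine $m$, a sample size polynomial in $I$ gives vanishing error. An example is $Y=X^{(1)}+|X^{(2)}|+\theta Z$ with $X$ standard Gaussian in the plane.
- For curved $m$ with $b=d$, the error vanishes once $N\ge e^{(1/2+\epsilon)I}$. If $d=b=1$, $\beta\ge1$ and $\alpha$ is large, the estimator is efficient once $N\ge e^{(1+\epsilon)I}$.

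## 6 Proofs of the Theorems

We first recall three standard inequalities.

- **Donsker–Varadhan.** $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$.
- **Efron–Stein.** If $Q$ is a symmetric function of $M$ i.i.d. variables and $Q'$ does not depend on the first, then $\operatorname{Var}Q\le M\,\mathbb E(Q-Q')^2$.
- **Relative Vapnik–Chervonenkis bound** (see Boucheron et al., 2005, Section 5). For $n$ i.i.d. points with law $P$, the following holds with probability at least $1-\eta$. For every ball $V$, each of $nP(V)$ and the number of points in $V$ is at most twice the other plus $C_d\log(2n/\eta)$.

### 6.1 Proof of Theorem 1

Fix a block size $M\in[N/r,N]$. We first study a single window and drop the subscript $w$.

**Notation.** Let $\xi(x)$ be an affine map that makes $\gamma$ standard, and let $z=(1,\xi)\in\mathbb R^{d+1}$. Write $w_i=w(X_i)$, $z_i=z(X_i)$ and
$$\lambda=Mp,\qquad s=S/\lambda,\qquad\chi=\mathbb 1\{S\ge d+1\},\qquad T=\frac1\lambda\sum_iw_iz_iz_i^\top .$$
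Then $\mathbb ET=\mathbf I$, and $s$ is the top left entry of $T$. Define
$$\Psi(T)=\delta(s,1)+s\,\mathrm{KL}(\hat\gamma\|\gamma)=\delta(s,1)+\tfrac12\big\{\operatorname{tr}T-(d+1)s-s\log\det(T/s)\big\}.$$
This function is smooth and nonnegative on positive definite matrices, and it vanishes at $\mathbf I$. Let $\Pi$ be the Taylor polynomial of $\Psi(\mathbf I+\cdot)$ of degree $2r-1$. It has no constant or linear term.

Let $S'$ be the sum $S$ with at most $d+1$ specified terms omitted. Since $0\le w\le1$ and at least $M/2$ terms remain, $\mathbb Ee^{-S'}\le e^{-\lambda/4}$. Markov's inequality gives
$$\mathbb P(S'<d+1)\le C(1+\lambda)^{-r},\qquad\mathbb E(1+S')^{-d}\le C(1+\lambda)^{-d}.\tag{2}$$

**Truncation.** The higher moments of $g$ can be arbitrarily large, so we split according to the likelihood ratio. Let $G=\{g\le\gamma e^{2+|\xi|^2/4}\}$. Outside $G$ we have $\delta(g,\gamma)\ge g|z|^2/4$. Hence
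$$\int_Gg|z|^k\le C_k,\qquad\int_{G^c}g|z|^2\le4D.\tag{3}$$
Put $\zeta=wzz^\top\mathbb 1_G/p$, and
$$A=\frac1M\sum_i\{\zeta(X_i)-\mathbb E\zeta\},\qquad R=\frac1\lambda\sum_iw_iz_iz_i^\top\mathbb 1\{X_i\notin G\}.$$
Then $T=\mathbf I+A+R-\mathbb ER$, with $R\succeq0$ and $\mathbb E\operatorname{tr}R\le4D$.

By (3) and $w\le1$, we have $\mathbb E\|\zeta\|^k\le C_kp^{1-k}$. A joint cumulant of order $k\ge2$ of entries of $A$ therefore equals $\lambda^{1-k}$ times a bounded number that does not depend on $M$. The same is true of $s-1$. Expanding moments in cumulants gives, for $\lambda\ge1$,
$$\mathbb E\|A\|^k+\mathbb E|s-1|^k\le C_k\lambda^{-k/2},\qquad\mathbb E\Pi(A)=\sum_{l=1}^{2r-2}a_l\lambda^{-l},\tag{4}$$
where $|a_l|\le C$ and $a_l$ does not depend on $M$.

**Lemma 2.** *(a) $\mathbb E[\chi\Psi(T)]\le C(1+D)$.*

*(b) If $\lambda\ge2(d+1)$, then $\mathbb E|\chi\Psi(T)-\Pi(A)|\le C(D+\lambda^{-r})$.*

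*Proof.* We first control small determinants. Let $\mathbf i$ range over ordered $(d+1)$-tuples of distinct indices. Write $w_{\mathbf i}$ for the product of their weights, and $z_{\mathbf i}$ for the matrix of their vectors. The Cauchy–Binet formula gives
$$\det(T/s)=\frac1{(d+1)!}\sum_{\mathbf i}\frac{w_{\mathbf i}}{S^{d+1}}(\det z_{\mathbf i})^2 .$$
When $\chi=1$,
$$S^{d+1}\ge\sum_{\mathbf i}w_{\mathbf i}\ge S(S-1)\cdots(S-d)\ge\Big(\frac S{d+1}\Big)^{d+1}.$$
Put $F_{\mathbf i}=\log_+(1/|\det z_{\mathbf i}|)$. Jensen's inequality and $\delta(s,1)\le(s-1)^2$ give, for any $u\ge0$,
$$\chi\Psi(T)\le\chi(s-1)^2+C(\operatorname{tr}T+us+U_u),\qquad U_u=\frac{\chi}{\lambda S^d}\sum_{\mathbf i}w_{\mathbf i}(F_{\mathbf i}-u)_+ .\tag{5}$$

In each term of $U_u$, bound $\chi S^{-d}$ by $2^d(1+S')^{-d}$, where $S'$ omits the indices in $\mathbf i$. Independence and (2) give $\mathbb EU_u\le C\,\mathbb E_{g^{\otimes(d+1)}}(F-u)_+$. Under $\gamma^{\otimes(d+1)}$, the variable $|\det z_{\mathbf i}|$ is $\sqrt{d+1}$ times a product of independent chi variables with $1,\dots,d$ degrees of freedom. So $e^{F/2}$ has a finite mean under this law, depending only on $d$. The Donsker–Varadhan inequality, applied to $(F-u)_+/2$, yields
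$$\mathbb EU_u\le C(D+e^{-u/2}).\tag{6}$$

For (a), note that $S\ge2$ implies $S^2\le2\sum_{i\ne j}w_iw_j$. Hence $\mathbb E\chi s^2\le2$. Now take $u=0$ in (5) and (6).

For (b), we may assume $D\le1/16$, since otherwise (a) and (4) suffice. Then $\|\mathbb ER\|\le1/4$. We distinguish three events.

1. Suppose $\|A\|\le1/4$ and $\operatorname{tr}R\le1$. Then $T$ and $\mathbf I+A$ lie between $\mathbf I/2$ and $3\mathbf I$, and $S\ge\lambda/2$, so $\chi=1$. Taylor's theorem gives $|\Psi(T)-\Pi(A)|\le C(\operatorname{tr}R+D+\|A\|^{2r})$.
2. Suppose $\|A\|\le1/4$ and $\operatorname{tr}R>1$. We still have $T\succeq\mathbf I/2$. Thus $\Psi(T)+|\Pi(A)|\le C(1+\operatorname{tr}T+s^2)\le C(\operatorname{tr}R+|s-1|^{2r})$.
3. Suppose $\|A\|>1/4$, which has probability at most $C\lambda^{-4r}$ by (4). Take $u=2r\log\lambda$ in (5) to get
$$\chi\Psi(T)+|\Pi(A)|\le C\{(s-1)^2+us+\|A\|^{2r}\}+C(\operatorname{tr}R+U_u).$$

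The first two events contribute at most $C(D+\lambda^{-r})$ by (4). So does the third, by Cauchy–Schwarz for the term in braces and by (6). ∎

**Integration over windows.** When $\chi_w=1$, the function $\log(\hat q_w/q_w)=\log(s\hat\gamma_w/\gamma_w)$ is quadratic. Its weighted sample mean is therefore its mean under $\hat\gamma_w$, and
$$\frac1M\sum_iw_i\log\frac{\hat q_w}{q_w}(X_i)=p_w\{\Psi(T_w)+s_w-1\}.$$
Definition 3 gives $\int p_w(s_w-1)\,d\mu=0$. With $\ell_w=\log(f/q_w)$ and $V(x)=\int w(x)\ell_w(x)\,d\mu$, we obtain
$$\tilde H_M-H_M^*=\frac1M\sum_iV(X_i)-\int p_w\chi_w\Psi(T_w)\,d\mu+\mathcal R,\tag{7}$$
where
$$\mathcal R=\int(1-\chi_w)\Big\{\frac1M\sum_iw_i\log q_w(X_i)+p_w(s_w-1)\Big\}d\mu .$$
Let $\varepsilon$ denote the middle term in the bound of Theorem 1. We treat the three terms of (7) in turn.

For the first term, put $\ell=\ell_W(X)$, so that $V(X)=\mathbb E[\ell\mid X]$ and $\mathbb E\ell=\Delta$. Lemma 1 gives $\mathbb E(\ell-1+e^{-\ell})\le\Delta$, and hence $\mathbb E\min(\ell^2,|\ell|)\le e\Delta$. Splitting according to whether $|\ell|\le1$,
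$$\mathbb E\Big|\frac1M\sum_iV(X_i)\Big|\le\Delta+\sqrt{e\Delta/M}+2e\Delta\le C(\Delta+1/N).$$

For the last term, $\int g_we^{-\ell_w}\le1$ implies $\int g_w|\ell_w|\le D_w+2$. Therefore $\int g_w|\log q_w|\le\int g_w|\log f|+D_w+2$. In each summand involving $X_i$, bound $1-\chi_w$ by $\mathbb 1\{S_w-w_i<d+1\}$, which is independent of $X_i$. Then (2) gives $\mathbb E|\mathcal R|\le C(\Delta+\varepsilon)$.

For the middle term, let $\mathcal D=\{w:Np_w\ge2r(d+1)\}$ and $Q_M=\int_{\mathcal D}p_w\Pi(A_w)\,d\mu$. Apply Lemma 2(b) on $\mathcal D$ and Lemma 2(a) off it. Together with the two preceding bounds, this gives
$$\mathbb E|\tilde H_M-H_M^*+Q_M|\le C(\Delta+\varepsilon+1/N).\tag{8}$$

**The mean and variance of $Q_M$.** The weights $b_j=(-1)^{j-1}\binom rj$ satisfy $\sum_jb_j=1$ and $\sum_jb_jj^l=0$ for $1\le l<r$. By (4),
$$\Big|\sum_jb_j\,\mathbb EQ_{N/j}\Big|\le C\int_{\mathcal D}p_w(Np_w)^{-r}d\mu\le C\varepsilon.\tag{9}$$

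Let $A'=A-\zeta(X_1)/M$. This matrix does not depend on $X_1$, and it obeys the moment bounds in (4). Put $v=\|A'\|+|z_1|^2/\lambda$. Since $\Pi$ has no linear term,
$$p\,|\Pi(A)-\Pi(A')|\le\frac CM\,w(X_1)\mathbb 1_G(X_1)|z_1|^2(v+v^{2r}).$$
Apply Efron–Stein, and then Jensen's inequality for the probability measure $w(X_1)\mu(dw)$. By (3) and (4),
$$\operatorname{Var}Q_M\le\frac CM\int_{\mathcal D}\mathbb E\big[w(X_1)\mathbb 1_G(X_1)|z_1|^4(v+v^{2r})^2\big]d\mu\le\frac CN\,\mathbb E\frac1{1+Np_W}.\tag{10}$$

For each $j$, the block oracles average to $H_N^*$. Combining (8), (9) and (10) proves the theorem. The term $1/N$ is absorbed by the last term of the bound, because $p_W\le1$. ∎

### 6.2 Proof of Proposition 2

Divide $\mathbb R^d$ into $2k$ concentric shells of equal $\phi$-mass, and pair consecutive shells. In each pair, multiply $\phi$ by $1+\sqrt\eta$ on one shell and by $1-\sqrt\eta$ on the other. Choose the order by independent fair coins.

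Every resulting density $f$ has $\mathrm{KL}(f\|\phi)\in[\eta/2,\eta]$. Taking $q=\phi$ in Lemma 1 gives $\Delta\le\eta$. The shell integrals of $\phi|x|^2$ increase outward, so by telescoping $|\int(f-\phi)|x|^2|$ is at most the integral over the outermost shell. This tends to zero as $k\to\infty$. Hence $H(f)\le H(\phi)-\eta/2+o(1)$, uniformly in the coins.

A sample from the random $f$ can be coupled to agree with a sample from $\phi$ unless two points fall in the same pair. That has probability at most $N^2/k$. So the error at $\phi$ and the average error over $f$ sum to at least $\eta/2-o(1)$. Taking $k$ large finishes the proof. ∎

### 6.3 Proof of Theorem 2

Condition on the pilot. Let $\mathbb P_x$ be the law of the path $(c_t)$ given $X=x$, and let $(\mathcal F_t)$ be its filtration.

**Lemma 3.** *(a) The adaptive construction is a window system. For every $E\in\mathcal F_\tau$ and every $\mathcal F_\tau$-measurable $q\in\mathcal Q$,*
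$$\mathbb E[D_W;E]\le\int\mathbb E_x[\delta(f(x),q(x));E]\,dx.\tag{11}$$

*(b) For $N$ large, depending only on $d$, there is a pilot event $\Omega$ of probability at least $1-N^{-2}$ on which the following hold. First, $\tau>1$ implies $np_W\ge1$. Second, let $1\le t\le4^J$ and $h=t^{-1/2}$, and let $V$ be a Borel set with $h$-neighborhood $V^h$. Then*
$$\mathbb P(\tau<t,\ c_\tau\in V)\le C\,\frac{\log^2N}{n}\,\frac{\operatorname{vol}(V^h)}{h^d}.\tag{12}$$

*Proof.* (a) The process $tc_t$ is a Brownian motion with drift $x$, and $\tau$ is a bounded stopping time. By the Cameron–Martin formula, on $\mathcal F_\tau$,
$$\frac{d\mathbb P_x}{d\mathbb P_0}=e^{\tau x\cdot c_\tau-\tau|x|^2/2}=\frac{w_\tau(x)}{w_\tau(0)}.$$
Thus $d\mathbb P_x=w_\tau(x)\,d\mathbb M$, where $d\mathbb M=d\mathbb P_0/w_\tau(0)$. Take $\mu$ to be the image of $\mathbb M$ under $w_\tau$. Integrating Lemma 1 over $E$ against $\mathbb M$ gives (11).

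(b) An isotropic window is an average of indicators of balls, since $w=\int_0^1\mathbb 1\{w>u\}\,du$. So the relative Vapnik–Chervonenkis bound with $\eta=N^{-2}$ compares $np_w$ with the pilot weight of $w$, for all these windows at once. If $\tau>1$, the pilot weight of $W$ is at least $\log^2N$ by continuity, so $np_W\ge1$. If $\tau<4^J$, it is at most $\log^2N$, so $np_W\le3\log^2N$.

Let $E$ be the event in (12). On $E$ we have $\int_{V^h}w_\tau\ge h^d/C$. Since $\int w_\tau(x)\,d\mathbb M=1$ for all $x$, it follows that $\mathbb M(E)\le C\operatorname{vol}(V^h)/h^d$. Finally, $\mathbb P(E)=\int_Ep_W\,d\mathbb M$. ∎

From now on, probabilities include the pilot. Let $\mathcal B=\{\tau=1\}\cup\Omega^c$. Outside $\mathcal B$ we have $Np_W\ge N^{1/r}/2$. Apply Theorem 1 given the pilot, and use $\sqrt{\mathbb P(\mathcal B)/N}\le\mathbb P(\mathcal B)+1/N$. This gives
$$\mathbb E|\hat H-H_N^*|\le C\Big\{\mathbb ED_W+\mathbb E\big[(1+|\log f(X)|)(N^{-1}+\mathbb 1_{\mathcal B})\big]+N^{-1/2-1/(2r)}\Big\}.\tag{13}$$
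For a positive density $\nu$ and $\eta>0$, take the constant function $q\equiv\eta\nu(c_1)$ in (11). Since $\int\mathbb E_x\nu(c_1)\,dx=1$,
$$\mathbb E[D_W;E]\le\eta+\mathbb E\Big[\log\frac{f(X)}{\eta\,\nu(c_1)};E\Big].\tag{14}$$

We now prove the theorem. Let $\pi_k=\mathbb P(\lfloor X\rfloor=k)$ and $\nu(y)=\sum_k\pi_k\phi(y-k)$. This density is continuous, and
$$0\le-\log\nu(X+v)\le-\log\pi_{\lfloor X\rfloor}+C(1+|v|^2).$$
Let $f_\Gamma$ be the density of $X_\Gamma=X+\Gamma^{1/2}Z$. Then $H(X_\Gamma)=-\mathbb E\log\nu(X_\Gamma)-\mathrm{KL}(f_\Gamma\|\nu)$. Dominated convergence and the weak lower semicontinuity of KL give
$$\limsup_{\Gamma\to0}H(X_\Gamma)\le H(X).\tag{15}$$

For fixed windows, take $q\equiv f_\Gamma(c)$ in Lemma 1. This gives $\Delta\le H(X_\Gamma)-H(X)$, so $\Delta\to0$. Also, for all $u,R>0$,
$$\mathbb P(Np_W\le u)\le\mathbb P(|X_\Gamma|>R)+\frac{CR^du}{N\sqrt{\det\Gamma}}.$$
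Hence $Np_W\to\infty$ in probability. Since $\log f(X)$ is integrable, the bound of Theorem 1 tends to zero.

For adaptive windows, fix $t>1$. The variable $\sup_{u\ge1}|c_u|$ is finite almost surely, so (12) gives $\mathbb P(\tau<t)\to0$. In particular, $\mathbb P(\mathcal B)\to0$. The logarithm in (14) is integrable and $\eta$ is arbitrary, so $\mathbb E[D_W;\tau<t]\to0$. On $\{\tau\ge t\}$, use (11) with $q\equiv f_{\mathbf I/t}(c_t)$ to get
$$\mathbb E[D_W;\tau\ge t]\le H(X_{\mathbf I/t})-H(X).$$
Let $N\to\infty$ and then $t\to\infty$. By (15), the right side of (13) tends to zero.

In both cases $\mathbb E|H_N^*-H(X)|\to0$ by the law of large numbers. For MI, apply the result three times, using $H(\lfloor(X,Y)\rfloor)\le H(\lfloor X\rfloor)+H(\lfloor Y\rfloor)$. ∎

### 6.4 Proofs of Theorems 3 and 4

We bound (13) for the vector $U=(X,Y)$, whose density we call $f$, in the setting of Theorem 4(i). The argument does not use $f_Y$. With $b=0$ and $\theta=\sigma=1$ it proves the entropy bound of Theorem 3. That bound then handles the marginal entropies in both theorems, since $\rho_d,\rho_b\ge\rho_{d+b}$.

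Write $\lesssim$ for an inequality up to a factor $N^{o(1)}$, uniformly over the class and over $\theta$. Put
$$\Lambda=\log(N/\theta),\qquad\epsilon_N=(n\sigma^d)^{-\rho}\ge1/N.$$
For $0\le j\le J$, let $h_j=2^{-j}$ and $E_j=\{4^j\le\tau<4^{j+1}\}$.

**Step 1: the stopping scale.** We claim that
$$\mathbb P(E_j)\lesssim\epsilon_N\max(1,\sigma/h_j)^{2\beta}.\tag{16}$$
Let $j<J$ and $K_j=h_j^{-d}(1+\theta/h_j)^b$. On $E_j$, apart from an event of probability $O(N^{-2})$, we have $|Z|\le\log N$ and $|c_\tau-U|\le h_j\log N$. For $R\ge1$, apply (12) with $t=4^{j+1}$ to the $(h_j\log N)$-neighborhood of
$$\{(x,y):|x|\le R,\ |y-m(x)|\le\theta\log N\}.$$
Since $m$ is Lipschitz, this gives $\mathbb P(E_j)\lesssim R^{-\alpha}+R^dK_j/n$.

If $K_j\le n$, the choice $R=(n/K_j)^{1/(\alpha+d)}$ yields $\mathbb P(E_j)\lesssim(K_j/n)^\rho$. If $K_j\ge n$, which includes the case $j=J$, this bound is trivial. Finally, $\theta\le C\sigma$ gives $K_j\le C\sigma^{-d}\max(1,\sigma/h_j)^{d+b}$. As $(d+b)\rho\le2\beta$, (16) follows.

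**Step 2: rare events.** The moment condition gives
$$\mathbb P(f_X(X)<t)\le\inf_R\,(LR^{-\alpha}+CR^dt)\le Ct^{\alpha/(\alpha+d)}\tag{17}$$
and $\mathbb E|U|^\alpha\le C$. Take $\nu(c)\propto(1+|c|)^{-d-b-1}$. Then $|\log f(U)|+|\log\nu(c_1)|$ is at most $b\log(1/\theta)$ plus a variable with uniformly exponential tails. By (14) with $\eta=1/N$, every $E\in\mathcal F_\tau$ satisfies
$$\mathbb E[D_W+1+|\log f(U)|;E]\le C\Lambda\{\mathbb P(E)+1/N\}.\tag{18}$$

Call level $j$ *coarse* if $h_j>\sigma N^{-1/(12r)}$, and *fine* otherwise. By (16), (18) and $\beta\le3$, the coarse levels contribute $\lesssim\Lambda N^{1/(2r)}\epsilon_N$ to $\mathbb ED_W$. Since $\{\tau=1\}\subset E_0$, the middle term of (13) obeys the same bound.

**Step 3: fine levels.** Fix a fine level and write $h=h_j$. Let $x_0$ consist of the first $d$ coordinates of $c_{4^j}$, and let
$$O_j=\{f_X(x_0)\ge N^{-1-d/\alpha}\}.$$
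By Definition 2, for large $N$ this event holds whenever $f_X(X)\ge2N^{-1-d/\alpha}$ and $|x_0-X|\le h\log N$. So (17) gives $\mathbb P(O_j^c)\le C/N$, and (18) handles $E_j\setminus O_j$.

On $E_j\cap O_j$, let $m_0$ be the affine Taylor approximation of $m$ at $x_0$. Apply (11) with
$$q(x,y)=f_X(x_0)\,e^{P_{x_0}(x-x_0)}\,\theta^{-b}\phi\big((y-m_0(x))/\theta\big).$$
Put $u=(x-x_0)/h$, $v=(y-m(x))/\theta$ and $\omega=(m(x)-m_0(x))/\theta$. Then $|\omega|\le(h/\sigma)^2|u|^2$, and $\omega=0$ if $\kappa=0$ or $b=0$. Moreover,
$$\log(f/q)=\big\{\log f_X(x)-\log f_X(x_0)-P_{x_0}(hu)\big\}+v\cdot\omega+|\omega|^2/2 .$$

In the region $|u|,|v|\le\log N$ we have $|\log(f/q)|\lesssim(h/\sigma)^\beta$. At a fine level this makes $|\log(f/q)|\le1$ for large $N$, so $\delta(f,q)\lesssim f\,(h/\sigma)^{2\beta}$. By (16), the region contributes $\lesssim(h/\sigma)^{2\beta}\mathbb P(E_j)\lesssim\epsilon_N$ to (11).

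Outside this region, use $\delta(f,q)\le f\log_+(f/q)+q$, and enlarge $E_j\cap O_j$ to $O_j$.

- In the first term, $(u,v)$ is standard Gaussian and $\log_+(f/q)\lesssim1+|u|^4+|v|^2$.
- In the second term, the variables $(x_0,u,v+\omega)$ are integrated against $f_X(x_0)\phi(u)e^{P_{x_0}(hu)}\phi(v+\omega)$. For large $N$ we have $P_{x_0}(hu)\le1+|u|^2/4$, and either $|u|>\log N$ or $|v+\omega|>\log N-1$.

Both terms are $O(1/N)$ by Gaussian tail bounds.

Summing over the $O(\log N)$ levels gives $\mathbb ED_W\lesssim\Lambda N^{1/(2r)}\epsilon_N$. Now use $\epsilon_N\le N^{1/r}(N\sigma^d)^{-\rho}$ and $\Lambda\lesssim\log(e/\theta)$ in (13). This proves Theorem 3 and Theorem 4(i).

**Step 4: piecewise affine $m$.** Take $\sigma=1$. Steps 1 and 2 are unchanged. In Step 3, add the condition $\operatorname{dist}(x_0,\mathcal K)>h\Lambda$ to $O_j$. Then $\omega=0$ for $|u|\le\Lambda$, and $|\omega|\le2L|u|/\theta$ elsewhere. So the terms involving $\omega$ contribute at most $C\theta^{-2}e^{-\Lambda^2/4}\le C/N$.

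If the new condition fails, then $\operatorname{dist}(X,\mathcal K)\le h(\Lambda+|u|)$, where $u$ is independent of $X$. This has probability at most $Ch\Lambda$. By (16), its intersection with $E_j$ has probability
$$\lesssim\Lambda\min\{h,\epsilon_Nh^{-2\beta}\}\le\Lambda\epsilon_N^{1/(1+2\beta)}.$$
Applying (18) to this event and summing over levels proves Theorem 4(ii). ∎

## 7 Implementation Details

Each local fit consists of a weighted count, mean and covariance, so no numerical optimization is needed. Since $w(X_i)\mu(dw)$ is a probability measure, (1) can be evaluated by Monte Carlo. For each $i$, draw windows $W$ with $x=X_i$ as in Section 4, and average $-\mathbb 1\{S_W\ge d+1\}\log\hat q_W(X_i)$. Our theorems concern the exact integral. We have not run numerical experiments, and the constants grow with $r$.

## 8 Related Work

**Mutual information estimators.** Local geometric corrections were proposed by Gao et al. (2015a,b), Lombardi and Pant (2016) and Lord et al. (2018). The closest theoretical work is that of Gao, Oh and Viswanath (2016), which concerns a fixed smooth density. Gorle and Weissman (2026) let the dependence grow with the sample size. They identify the limiting bias of KSG on a Gaussian channel when $N$ is of order $e^I$. We know of no earlier bound of the type in Theorem 1.

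**Rates and efficiency.** Berrett et al. (2019) prove efficiency in mean square for weighted nearest-neighbor estimators when $\alpha>d$ and $\beta>d/2$. They also show that the oracle variance is optimal. The smoothness exponent in their bias bound is $\beta/d$, compared with $2\beta/d$ in Theorem 3. Their result allows arbitrarily large $\beta$, whereas ours stops at $3$ and is in mean absolute error. The value $d/4$ is the classical threshold for root-$N$ estimation of integral functionals (Birgé and Massart, 1995). Laurent (1996) attained it for compactly supported densities bounded away from zero. Han et al. (2020) give minimax rates over Lipschitz balls, which place weaker restrictions on the density where it is small. Conditions on $H(\lfloor X\rfloor)$ appear in the older consistency literature surveyed by Beirlant et al. (1997).

**Local likelihood and bias reduction.** The view of local likelihood as a local Kullback–Leibler projection, used in Lemma 1, is due to Hjort and Jones (1996). Extrapolation in the sample size is the generalized jackknife (Schucany et al., 1971). Strong et al. (1998) used such extrapolation for discrete entropy, and Sricharan et al. (2013) used related weighted ensembles for differential entropy.

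## 9 Conclusion and Future Work

The error of an integrated local Gaussian estimator is controlled by how far the density is from Gaussian inside the windows, with a constant that ignores the local covariance. This one inequality gives asymptotic unbiasedness, a convergence rate, the optimal limiting variance and guarantees under strong dependence.

Two restrictions remain. Quadratic fits exploit at most three derivatives, so Theorem 3 gives efficiency only up to dimension eleven. Theorem 4 assumes Gaussian noise, because a window wider than the noise cannot resolve its shape. Theorem 1 already allows windows of arbitrary covariance, so a rule that learns their shape from the pilot might remove the second restriction.
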